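# Sharp Oscillation Bounds for a Viscosity Method for Nonexpansive Mappings and Monotone Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh's viscosity extragradient method converges strongly to a fixed point of a nonexpansive mapping that also solves a monotone, Lipschitz-type Ky Fan inequality in a real Hilbert space, whenever such a point exists. We prove a sharp quantitative form of this theorem. Let $\delta\in\,]0,1[$ be the constant of the viscosity contraction, let $p=\pi/\arccos\delta$, and let $R$ be an initial radius. For a range of parameters containing Anh's, the iterates oscillate by $\varepsilon$ on at most $O((R/\varepsilon)^p)$ sufficiently separated intervals of indices. The separation is explicit and uniform over the problem class. For a constant stepsize and suitable polynomial weights, no separation is needed once the mapping is absorbed into the bifunction. In infinite dimensions, no deterministic method that accesses the mapping by evaluations and always converges to the viscosity solution has a bound of smaller order.

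**Keywords** Nonexpansive mapping · Ky Fan inequality · Viscosity method · Strong convergence · Jump inequality · Metastability

## 1 Introduction

The Ky Fan inequality [1] is a common model for convex minimization, variational inequalities, saddle points and Nash equilibria [2]. Monotone instances can be solved by resolvent methods [3, 4], which require a regularized Ky Fan inequality to be solved at each iteration. Extragradient methods [5] require only strongly convex programs. Anh [6] combined an extragradient step with a contraction $g$ and obtained strong convergence to a solution that is also fixed by a given nonexpansive mapping.

This paper asks how much of that convergence is uniform over the problem class. There is no uniform rate for the distance to the limit, even on the real line (Example 4.1). One can nevertheless try to bound how many times the iterates move by a given amount $\varepsilon$. We determine the order of this number, counting moves on sufficiently separated intervals of indices. It is $\varepsilon^{-p}$, where

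$$p=\frac{\pi}{\arccos\delta}>2$$

and $\delta$ is the contraction constant of $g$. For example, $\delta=1/2$ gives $p=3$. The upper bound holds for Anh's iteration under hypotheses implied by those of [6, Theorem 3.1], and it needs no compactness or error bound. For a variant with regular parameters, which still solves two strongly convex programs per iteration, the same order bounds the number of all such moves.

Section 2 describes the iteration and earlier work, and proves the geometric lemma that produces the exponent. Section 3 contains the upper bounds. Section 4 gives applications and a matching lower bound for deterministic methods.

## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$. For $f:C\times C\to\mathbb R$, put

$$\mathrm{Sol}(f,C)=\{x\in C: f(x,y)\ge0\ \ \forall y\in C\}.$$

We use the following assumptions.

**(A1)** For all $x,y,z\in C$, we have $f(x,x)=0$, $f(x,y)+f(y,x)\le0$ and $\limsup_{\tau\downarrow0}f(x+\tau(z-x),y)\le f(x,y)$. Each $f(x,\cdot)$ is convex and lower semicontinuous.

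**(A2)** There are $c_1,c_2>0$ such that
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2,\quad\forall x,y,z\in C.$$
We write $L=\max\{2c_1,2c_2\}$.

**(A3)** The mapping $S:C\to C$ is nonexpansive, $g:C\to C$ is a contraction with constant $\delta\in\,]0,1[$, and $\Omega=\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)$ is nonempty.

We abbreviate

$$G=I-g,\qquad \nu=1-\delta,\qquad r=\frac1p=\frac{\arccos\delta}{\pi},\qquad s=1-2r=\frac2\pi\arcsin\delta .$$

For a nonempty closed convex set $K\subset C$, the contraction $\mathrm{Proj}_K\circ g$ has a unique fixed point $z$. We call it the *viscosity point* of $K$. It is the unique $z\in K$ with $\langle G(z),y-z\rangle\ge0$ for all $y\in K$. The set $\Omega$ is closed and convex (see Lemma 2.1). We denote its viscosity point by $x^*$ and, given $x^0\in C$, put

$$R=\max\Big\{\|x^0-x^*\|,\ \frac{\|g(x^*)-x^*\|}{1-\delta}\Big\}.$$

Moudafi [7] and Xu [8] approximated the viscosity point of $\mathrm{Fix}(S)$ by

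$$x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k)S(x^k).$$

Takahashi and Takahashi [4] inserted a resolvent of $f$ in order to reach $\Omega$. Anh [6] avoided the resolvent by computing

$$\begin{cases}y^k=\operatorname{argmin}\{\lambda_kf(x^k,y)+\frac12\|y-x^k\|^2:y\in C\},\\ t^k=\operatorname{argmin}\{\lambda_kf(y^k,t)+\frac12\|t-x^k\|^2:t\in C\},\end{cases}\tag{1}$$

$$x^{k+1}=\alpha_kg(x^k)+\beta_kx^k+\gamma_k\eta^k,\qquad \eta^k=\mu S(x^k)+(1-\mu)t^k.\tag{2}$$

Theorem 3.1 of [6] states that $x^k\to x^*$ for continuous $f$. Its restrictions include $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $|\lambda_{k+1}-\lambda_k|\to0$, and they keep $\beta_k$, $\gamma_k$ and $\lambda_k$ away from zero.

Related strong convergence theorems allow demicontractive or quasi-nonexpansive mappings and, under weak continuity, pseudomonotone bifunctions [9–11]. For a resolvent scheme with vanishing parameter $\lambda_k$, Sulaver [12] proved convergence when $\alpha_k/\lambda_k^2\to0$ and showed that the exponent $2$ is sharp. These convergence statements are qualitative. Rates for related anchored methods concern residuals [13, 14] or use an error bound [15].

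Ergodic theory offers another kind of estimate. A sequence $\{x^k\}$ is said to have $N$ *jumps of size* $\varepsilon$ if there are indices

$$m_1<n_1\le m_2<n_2\le\dots\le m_N<n_N\quad\text{with}\quad\|x^{n_j}-x^{m_j}\|\ge\varepsilon\ \text{ for all } j.$$

Ergodic averages of a linear nonexpansive operator on a Hilbert space have $O(\varepsilon^{-2})$ such jumps [16]; see also [17]. The nonlinear results closest to ours are rates of *metastability*, which locate a long interval on which a sequence is almost constant. Kohlenbach [18] obtained such rates for the Browder and Halpern schemes, where $g$ is constant. Körnlein [19] treated the hybrid steepest descent method, and Kohlenbach and Pinto [20] treated viscosity schemes. A jump bound is in general stronger than a rate of metastability [21]. We know of no published jump bound for an explicit viscosity iteration with a general contraction.

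We need three lemmas. The first two are known.

**Lemma 2.1** ([2], [3, Lemma 2.12]) *Let $f$ satisfy (A1) and let $a>0$. For each $u\in\mathcal H$, there is a unique $z\in C$ such that $f(z,y)+a\langle z-u,y-z\rangle\ge0$ for all $y\in C$. The mapping $u\mapsto z$ is nonexpansive, and $\mathrm{Sol}(f,C)$ is closed and convex.*

The next lemma is the usual extragradient estimate [5, 6], written for a comparison point that need not be a solution.

**Lemma 2.2** *Assume (A1) and (A2). Let $0<\lambda\le b<1/L$ and $\sigma=1-bL$. Let $y,t$ be obtained from $x\in C$ by (1) with stepsize $\lambda$. Then, for all $z\in C$,*

$$\Theta(z):=\|t-z\|^2-\|x-z\|^2+\sigma\big(\|x-y\|^2+\|y-t\|^2\big)\le2\lambda f(y,z)\le-2\lambda f(z,y).$$

*Proof* Strong convexity of the two programs gives

$$2\lambda f(y,t)+\|t-x\|^2+\|z-t\|^2\le2\lambda f(y,z)+\|z-x\|^2,$$
$$2\lambda f(x,y)+\|y-x\|^2+\|t-y\|^2\le2\lambda f(x,t)+\|t-x\|^2.$$

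Add these inequalities and apply (A2). The last inequality of the lemma is monotonicity. □

The third lemma is the main tool. Its proof tests a family of inequalities against a one-sided fractional difference. The cosine in the coercivity of fractional derivatives is familiar from [22], and the use of convolution multipliers resembles [23]. Put

$$Q(z,z')=\|z'-z\|^2+\langle G(z),z'-z\rangle .$$

**Lemma 2.3** *Let $B$ be a subset of the closed unit ball of $\mathcal H$ with $0\in B$, and let $g:B\to B$ be a contraction with constant $\delta\in\,]0,1[$. Suppose that $z_0,\dots,z_N\in B$ satisfy*

$$\langle G(z_j),z_l-z_j\rangle\ge0\quad\text{whenever } j<l.\tag{3}$$

*Then*

$$\sum_{j=1}^NQ(z_{j-1},z_j)\le\frac{6\pi}{\nu s}(N+1)^s.$$

*Proof* Since $0<2r<1$, the binomial series has the form

$$(1-\zeta)^{2r}=1-\sum_{h\ge1}w_h\zeta^h\quad(|\zeta|\le1),\qquad w_h>0,\quad w_1=2r,\quad\sum_{h\ge1}w_h=1.$$

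The tail $T_m=\sum_{h>m}w_h$ is the coefficient of $\zeta^m$ in $(1-\zeta)^{2r-1}$. Hence

$$T_m=\prod_{j=1}^m\Big(1-\frac{2r}j\Big)\le(m+1)^{-2r},\qquad\sum_{m=0}^NT_m\le\frac{(N+1)^s}s.$$

Set $z_j=0$ for integers $j\notin\{0,\dots,N\}$, and put $u_j=g(z_j)-g(0)$. Both sequences vanish outside $\{0,\dots,N\}$, and $\|u_j-u_l\|\le\delta\|z_j-z_l\|$ for all $j,l\in\mathbb Z$. Define

$$(Wz)_j=\sum_{h\ge1}w_h(z_j-z_{j+h}),\qquad A=\sum_{j\in\mathbb Z}\langle z_j-u_j,(Wz)_j\rangle .$$

We first bound $A$ from above. We have $z_j-u_j=G(z_j)+g(0)$ and $\|G(z_j)\|\le2$. By (3),

$$\sum_{j=0}^N\langle G(z_j),(Wz)_j\rangle\le-2r\sum_{j=1}^N\langle G(z_{j-1}),z_j-z_{j-1}\rangle+2\sum_{j=0}^NT_{N-j}.$$

Also $\sum_{j=0}^N(Wz)_j=\sum_{j=0}^NT_jz_j$ and $\|g(0)\|\le1$. Therefore

$$A+2r\sum_{j=1}^N\langle G(z_{j-1}),z_j-z_{j-1}\rangle\le\frac3s(N+1)^s.\tag{4}$$

For a lower bound, let $\hat z(\omega)=\sum_jz_je^{-\mathrm ij\omega}$ in the complexification of $\mathcal H$, and define $\hat u$ likewise. The integrals below are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. The multiplier of $W$ is $(1-e^{\mathrm i\omega})^{2r}$. Its modulus is $\chi(\omega)=|1-e^{\mathrm i\omega}|^{2r}$, and its argument has absolute value $r(\pi-|\omega|)$. By Parseval's identity and the Cauchy–Schwarz inequality,

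$$A\ge\int\chi\cos\big(r(\pi-|\omega|)\big)\|\hat z\|^2-\Big(\int\chi\|\hat u\|^2\Big)^{1/2}\Big(\int\chi\|\hat z\|^2\Big)^{1/2}.$$

The binomial series with exponent $r$ expresses $\chi=2^r(1-\cos\omega)^r$ as a nonnegative combination of the functions $1-\cos^n\omega$. Each $\cos^n\omega$ is a convex combination of the functions $\cos h\omega$, $0\le h\le n$. Thus $\chi=\sum_{h\ge1}\chi_h|1-e^{\mathrm ih\omega}|^2$ with $\chi_h\ge0$, and

$$\int\chi\|\hat u\|^2=\sum_{h\ge1}\chi_h\sum_{j\in\mathbb Z}\|u_j-u_{j+h}\|^2\le\delta^2\int\chi\|\hat z\|^2.$$

The function $\omega\mapsto\cos(r(\pi-\omega))$ is concave on $[0,\pi]$. It equals $\delta$ at $0$, by the choice of $r$, and equals $1$ at $\pi$. Consequently,

$$\chi(\omega)\big[\cos\big(r(\pi-|\omega|)\big)-\delta\big]\ge\frac\nu\pi|\omega|\chi(\omega)\ge\frac\nu\pi|1-e^{\mathrm i\omega}|^{1+2r}\ge\frac\nu{2\pi}|1-e^{\mathrm i\omega}|^2.$$

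It follows that $A\ge\frac\nu{2\pi}\sum_j\|z_j-z_{j-1}\|^2$. Since $\arccos\delta\ge1-\delta$, we also have $2r\ge\nu/2\pi$. The assertion now follows from (3) and (4). □

## 3 Convergence Results

We impose the following restrictions on the parameters:

$$\begin{cases}\mu\in\,]0,1[,\quad\alpha_k,\beta_k\ge0,\quad\gamma_k>0,\quad\alpha_k+\beta_k+\gamma_k=1,\\ 0<\lambda_k\le b<1/L,\\ \sum_{k=0}^\infty\alpha_k=\infty,\quad\lim_{k\to\infty}\alpha_k/(\gamma_k\lambda_k^2)=0.\end{cases}\tag{5}$$

They follow from the restrictions of [6, Theorem 3.1]. The last one is the analogue of the ratio condition in [12]. Put

$$\sigma=1-bL,\qquad\kappa=(1-\mu)\min\{\sigma,\mu\},\qquad\ell_k=\frac{\lambda_k\sqrt\sigma}{13\,b}.$$

For $\varepsilon\in\,]0,1]$, let $k_1(\varepsilon)$ and then $k_2(\varepsilon)>k_1(\varepsilon)$ be the least indices such that

$$8\alpha_k\le\kappa\gamma_k\ell_k^2\varepsilon^2\quad\forall k\ge k_1(\varepsilon),\qquad\sum_{k=k_1(\varepsilon)}^{k_2(\varepsilon)-1}\alpha_k\ge\frac2\nu\log\frac4\varepsilon .$$

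Define

$$\Phi(n)=\max\big\{n+1,\ k_2\big((n+1)^{-3}\big)\big\}.$$

This function depends only on $\delta$, $L$ and the parameters in (5). It grows at most polynomially if, for instance, $\alpha_k=1/(k+2)$ and $\gamma_k,\lambda_k$ are bounded away from zero.

Intervals of integers $[m_1,n_1],\dots,[m_N,n_N]$ are called *$\Phi$-separated* if $\Phi(n_{j-1})\le m_j\le n_j$ for all $j$, where $n_0=0$. We write

$$\operatorname{osc}[m,n]=\max_{m\le k,l\le n}\|x^k-x^l\|.$$

**Theorem 3.1** *Assume (A1)–(A3) and (5), and let $x^0\in C$. Then the sequences $\{x^k\}$, $\{y^k\}$, $\{t^k\}$ defined by (1) and (2) converge strongly to $x^*$. Moreover, any $N\ge1$ intervals that are $\Phi$-separated satisfy*

$$\sum_{j=1}^N\operatorname{osc}[m_j,n_j]^2\le M_\delta R^2N^{\frac2\pi\arcsin\delta},\qquad M_\delta=\frac{2600}{\nu^3s}.\tag{6}$$

*In particular, if the oscillation is at least $\varepsilon>0$ on each of these intervals, then*

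$$N\le M_\delta^{p/2}\,(R/\varepsilon)^{p}.$$

We give the proof in five steps. The idea is to compare the iterates with the viscosity points of a decreasing family of convex sets of approximate solutions. Approximate solution sets play a related role in [18].

**Step 1** The points $x^k$ and $t^k$ belong to $B=\{x\in C:\|x-x^*\|\le R\}$.

*Proof of Step 1* Both $S$ and $g$ map $B$ into itself, the latter because $\|g(x)-x^*\|\le\delta R+\nu R$ on $B$. Lemma 2.2 with $z=x^*$ gives

$$\|t-x^*\|^2+\sigma\|x-y\|^2\le\|x-x^*\|^2.\tag{7}$$

Since $B$ is convex, the claim follows by induction. □

If $R=0$, all iterates equal $x^*$. Otherwise, we change variables by $x\mapsto(x-x^*)/R$ and divide $f$ by $R^2$. This preserves the iteration and the constants $c_1,c_2,\delta$. We may therefore assume that

$$x^*=0,\qquad R=1.$$

Then $\|g(0)\|\le\nu$, and $\|G\|\le2$ on $B$.

For $x\in B$ and $\lambda\in\,]0,b]$, let $y,t,\Theta$ be as in Lemma 2.2, and put

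$$\eta=\mu S(x)+(1-\mu)t,\qquad D^2=\|x-y\|^2+\|y-t\|^2+\|t-S(x)\|^2,$$
$$\Psi_{x,\lambda}(z)=\|\eta-z\|^2-\|x-z\|^2+\kappa D^2.$$

The functions $\Theta$ and $\Psi_{x,\lambda}$ are continuous and affine in $z$. The identity

$$\|\eta-z\|^2=\mu\|S(x)-z\|^2+(1-\mu)\|t-z\|^2-\mu(1-\mu)\|t-S(x)\|^2$$

shows that

$$\Psi_{x,\lambda}(z)\le\mu\big(\|S(x)-z\|^2-\|x-z\|^2\big)+(1-\mu)\Theta(z).\tag{8}$$

Let $D_k\ge0$ be the value of $D$ at $(x^k,\lambda_k)$. Then $\|x^k-t^k\|\le\sqrt2D_k$ and $\|x^k-S(x^k)\|\le\sqrt3D_k$, so

$$\|x^{k+1}-x^k\|\le2\alpha_k+2D_k.\tag{9}$$

**Step 2** For $\varepsilon\ge0$, the closed convex sets

$$K(\varepsilon)=\{z\in B:\Psi_{x,\lambda}(z)\le\varepsilon\ \ \forall x\in B,\ \forall\lambda\in\,]0,b]\}$$

satisfy $K(0)=\Omega\cap B$ and $x^k\in K(D_k/\ell_k)$.

*Proof of Step 2* Inequality (8) and Lemma 2.2 give $\Omega\cap B\subset K(0)$. Conversely, let $z\in K(0)$ and take $x=z$. Then $D=0$, so $z=y=t=S(z)$. Lemma 2.2 now gives $f(z,\cdot)\ge0$, and hence $z\in\Omega$.

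For the second assertion, fix $x\in B$ and $\lambda\in\,]0,b]$. Since $S$ is nonexpansive and $B$ has diameter at most $2$,

$$\|S(x)-x^k\|^2-\|x-x^k\|^2\le4\|S(x^k)-x^k\|\le7D_k.$$

By (7), both $\|x^k-y\|$ and $\|t^k-y\|$ are at most $2+1/\sqrt\sigma\le3/\sqrt\sigma$. Apply Lemma 2.2 first at $(x,\lambda)$ and then at $(x^k,\lambda_k)$ to obtain

$$\Theta(y^k)\le-2\lambda f(y^k,y)\le\frac\lambda{\lambda_k}\big(\|x^k-y\|^2-\|t^k-y\|^2\big)\le\frac{6\sqrt2\,b}{\lambda_k\sqrt\sigma}D_k.$$

Furthermore, $\Theta(x^k)-\Theta(y^k)=2\langle t-x,y^k-x^k\rangle\le4D_k$. As $4+6\sqrt2<13$, inequality (8) yields $\Psi_{x,\lambda}(x^k)\le D_k/\ell_k$. □

Let $z(\varepsilon)$ be the viscosity point of $K(\varepsilon)$. In particular, $z(0)=x^*=0$.

**Step 3** If $0<\varepsilon\le1$, $0\le\varepsilon'\le\varepsilon$ and $k\ge k_2(\varepsilon)$, then

$$\|x^k-z(\varepsilon')\|^2\le\frac{16}{\nu^2}\Big(Q\big(z(\varepsilon),z(\varepsilon')\big)+\varepsilon\Big)+k\varepsilon'.\tag{10}$$

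*Proof of Step 3* For any $u\in B$, we can write

$$x^{k+1}-u=\big[\alpha_k(g(x^k)-g(u))+\beta_k(x^k-u)+\gamma_k(\eta^k-u)\big]-\alpha_kG(u).$$

Convexity of the squared norm and the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ give

$$\|x^{k+1}-u\|^2\le(1-\nu\alpha_k)\|x^k-u\|^2+\gamma_k\Psi_{x^k,\lambda_k}(u)-\kappa\gamma_kD_k^2-2\alpha_k\langle G(u),x^{k+1}-u\rangle.\tag{11}$$

Put $z=z(\varepsilon)$, $z'=z(\varepsilon')$, $Q=Q(z,z')$ and $V_k=\|x^k-z'\|^2$. Both terms of $Q$ are nonnegative, since $z'\in K(\varepsilon)$. We use (11) with $u=z'$ and $k\ge k_1(\varepsilon)$, noting that $\Psi_{x^k,\lambda_k}(z')\le\varepsilon'$.

If $D_k>\ell_k\varepsilon$, the last term of (11) is at most $8\alpha_k\le\kappa\gamma_kD_k^2$. Hence $V_{k+1}\le(1-\nu\alpha_k)V_k+\varepsilon'$.

If $D_k\le\ell_k\varepsilon$, then $x^k\in K(\varepsilon)$ by Step 2, so $\langle G(z),x^k-z\rangle\ge0$. Since $G$ is $2$-Lipschitz,

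$$\begin{aligned}-\langle G(z'),x^k-z'\rangle&=-\langle G(z),x^k-z\rangle+\langle G(z),z'-z\rangle+\langle G(z)-G(z'),x^k-z'\rangle\\&\le\langle G(z),z'-z\rangle+2\|z-z'\|\sqrt{V_k}\\&\le\frac4\nu Q+\frac\nu4V_k.\end{aligned}$$

In this case, (9) also gives $2|\langle G(z'),x^{k+1}-x^k\rangle|\le8\alpha_k+8D_k\le\varepsilon$.

In both cases, therefore,

$$V_{k+1}\le\Big(1-\frac{\nu\alpha_k}2\Big)V_k+\alpha_k\Big(\frac8\nu Q+\varepsilon\Big)+\varepsilon'.$$

Iterating from $k_1(\varepsilon)$, where $V_{k_1(\varepsilon)}\le4$, we obtain

$$V_k\le\frac2\nu\Big(\frac8\nu Q+\varepsilon\Big)+4\exp\Big(-\frac\nu2\sum_{j=k_1(\varepsilon)}^{k-1}\alpha_j\Big)+k\varepsilon'.$$

For $k\ge k_2(\varepsilon)$, the middle term is at most $\varepsilon$. This proves (10). □

**Step 4** The three sequences converge strongly to $x^*=0$.

*Proof of Step 4* Since $0\in K(\varepsilon)$, we have $\langle G(z(\varepsilon)),z(\varepsilon)\rangle\le0$. Thus

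$$\nu\|z(\varepsilon)\|^2\le\langle G(z(\varepsilon))-G(0),z(\varepsilon)\rangle\le\langle g(0),z(\varepsilon)\rangle.$$

Every weak cluster point $w$ of $z(\varepsilon)$ as $\varepsilon\downarrow0$ lies in $\bigcap_{\varepsilon>0}K(\varepsilon)=\Omega\cap B$. It therefore satisfies $\langle g(0),w\rangle\le0$. Hence $z(\varepsilon)\to0$ and $Q(z(\varepsilon),0)\to0$. Now (10) with $\varepsilon'=0$ gives $x^k\to0$, and (7) gives $y^k\to0$ and $t^k\to0$. □

**Step 5** Estimate (6) holds.

*Proof of Step 5* For $0\le j\le N$, put $\varepsilon_j=(n_j+1)^{-3}$ and $z_j=z(\varepsilon_j)$. The sets $K(\varepsilon_j)$ decrease with $j$, so the points $z_j$ satisfy (3). If $k\in[m_j,n_j]$, then $k\ge k_2(\varepsilon_{j-1})$, and Step 3 gives

$$\|x^k-z_j\|^2\le\frac{16}{\nu^2}\big(Q(z_{j-1},z_j)+\varepsilon_{j-1}\big)+\frac1{(n_j+1)^2}.$$

Since $n_j\ge j$, Lemma 2.3 implies

$$\sum_{j=1}^N\operatorname{osc}[m_j,n_j]^2\le\frac{64}{\nu^2}\Big(\frac{6\pi}{\nu s}(N+1)^s+2\Big)+4\le M_\delta N^s.$$

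Undoing the normalization gives (6). The last assertion of the theorem follows because $1-s=2/p$. □

Separation cannot be omitted for general parameters, as Example 4.1 will show. We now remove it for regular parameters. We first treat the cases $S=I$ and $f=0$, and then reduce the general problem to the first of them.

**Theorem 3.2** *In the setting of Theorem 3.1, suppose that $S=I$ or $f=0$. Let $\lambda_k=\lambda$, $\gamma_k\ge\gamma>0$ and $\alpha_k=a\gamma_k(k+1)^{-\theta}$, where $a>0$ and*

$$\frac2{p+1}<\theta<\frac{2p-2}{2p-1}.\tag{12}$$

*The value $\theta=2/3$ is admissible for every $\delta$. There is a constant $M$, depending only on $\delta,\mu,\lambda L,\gamma,a,\theta$, such that*

$$\sum_{j=1}^N\|x^{n_j}-x^{n_{j-1}}\|^2\le MR^2N^{\frac2\pi\arcsin\delta}\tag{13}$$

*for all indices $n_0<n_1<\dots<n_N$. In particular, $\{x^k\}$ has at most $(2M)^{p/2}(R/\varepsilon)^p$ jumps of size $\varepsilon$.*

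The proof follows a regularization path, as in iterative regularization [24], and has three steps. We keep the normalization $x^*=0$, $R=1$, and take $b=\lambda$. The letter $M$ denotes constants with the stated dependence, which may change from line to line. Put

$$a_k=a(k+1)^{-\theta},\qquad\rho=\min\{\theta/2,\,1-\theta\},$$
$$\tilde f(x,y)=(1-\mu)\lambda f(x,y)+\mu\langle x-S(x),y-x\rangle.$$

The bifunction $\tilde f$ satisfies (A1). By Lemma 2.1 and the contraction principle, there is a unique $z^k\in C$ with

$$\tilde f(z^k,y)+a_k\langle G(z^k),y-z^k\rangle\ge0,\quad\forall y\in C.\tag{14}$$

**Step 1** The points $z^k$ belong to $B$, every finite subsequence of them satisfies (3), and

$$\|z^{k+1}-z^k\|\le\frac2{\nu(k+1)},\qquad\mu\|z^k-S(z^k)\|\le2a_k.\tag{15}$$

*Proof of Step 1* Since $\tilde f(z^k,0)\le-\tilde f(0,z^k)\le0$, inequality (14) gives $\langle G(z^k),z^k\rangle\le0$. Hence $\nu\|z^k\|^2\le\langle g(0),z^k\rangle\le\nu\|z^k\|$, and $z^k\in B$.

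For $k<l$, add (14) at $k$ with $y=z^l$ to (14) at $l$ with $y=z^k$. Monotonicity yields

$$(a_k-a_l)\langle G(z^k),z^l-z^k\rangle\ge a_l\langle G(z^l)-G(z^k),z^l-z^k\rangle\ge\nu a_l\|z^l-z^k\|^2.$$

This proves (3). It also proves the first bound in (15), because $(a_k-a_{k+1})/a_{k+1}\le1/(k+1)$.

The second bound is trivial if $S=I$. If $f=0$, take $y=(\mu S(z^k)+a_kg(z^k))/(\mu+a_k)$ in (14). This gives $y=z^k$, that is, $\mu(z^k-S(z^k))=-a_kG(z^k)$. □

**Step 2** Let $u^k=x^k-z^k$, and let $I_n=\{k:n\le k+1<2n\}$ for $n=1,2,4,\dots$. Then

$$\|u^k\|\le M(k+1)^{-\rho},\qquad\sum_{k\in I_n}\|u^{k+1}-u^k\|\le Mn^{1-\theta/2-\rho}.\tag{16}$$

*Proof of Step 2* Write $z=z^k$ and $w=z-S(z)$. Nonexpansiveness and (14) give, respectively,

$$\|S(x^k)-z\|^2\le\|x^k-z\|^2-2\langle w,S(x^k)-z\rangle,$$
$$-2(1-\mu)\lambda f(z,y^k)\le2\langle\mu w+a_kG(z),y^k-z\rangle.$$

By (8), Lemma 2.2 and (15), it follows that

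$$\begin{aligned}\Psi_{x^k,\lambda}(z)&\le2\mu\langle w,y^k-S(x^k)\rangle+2a_k\langle G(z),y^k-z\rangle\\&\le2a_k\langle G(z),x^k-z\rangle+10a_kD_k.\end{aligned}$$

Insert this in (11), and use $\gamma_ka_k=\alpha_k$ and (9):

$$\begin{aligned}\|x^{k+1}-z^k\|^2&\le(1-\nu\alpha_k)\|u^k\|^2+8\alpha_k^2+18\alpha_kD_k-\kappa\gamma D_k^2\\&\le(1-\nu\alpha_k)\|u^k\|^2+M\alpha_k^2-\tfrac12\kappa\gamma D_k^2.\end{aligned}$$

Young's inequality gives

$$\|u^{k+1}\|^2\le\Big(1+\frac{\nu\alpha_k}2\Big)\|x^{k+1}-z^k\|^2+\Big(1+\frac2{\nu\alpha_k}\Big)\|z^{k+1}-z^k\|^2.$$

Put $E_k=(k+1)^{-2\rho}$. Both $\alpha_k^2$ and $\alpha_k^{-1}(k+1)^{-2}$ are at most $M\alpha_kE_k$. Hence, for a constant $M_1$ with the same dependence as $M$,

$$\|u^{k+1}\|^2\le\Big(1-\frac{\nu\alpha_k}2\Big)\|u^k\|^2+M_1\alpha_kE_k-\tfrac12\kappa\gamma D_k^2.\tag{17}$$

Since $\theta<1$, there is an index $k_0$, depending only on $\nu,a,\gamma,\theta$, such that $1/(k+1)\le\nu\alpha_k/4$ for $k\ge k_0$. For these $k$ we have $E_{k+1}\ge(1-\nu\alpha_k/4)E_k$. Let $M_2=\max\{4M_1/\nu,\,4/E_{k_0}\}$. The bound $\|u^k\|^2\le M_2E_k$ holds for $k\le k_0$, and (17) extends it to all $k$ by induction. This is the first part of (16).

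Summing (17) over $I_n$ now gives $\sum_{k\in I_n}D_k^2\le Mn^{1-\theta-2\rho}$. By the Cauchy–Schwarz inequality, $\sum_{k\in I_n}D_k\le Mn^{1-\theta/2-\rho}$. Together with (9) and (15), this yields

$$\sum_{k\in I_n}\|u^{k+1}-u^k\|\le M\big(n^{1-\theta}+n^{1-\theta/2-\rho}+1\big).$$

The middle term dominates because $\rho\le\theta/2$. □

**Step 3** Estimate (13) and the jump bound hold.

*Proof of Step 3* Fix $n=2^m$ and consider the indices $j$ with $n_{j-1}\in I_n$. Each corresponding increment $\|u^{n_j}-u^{n_{j-1}}\|$ is at most $Mn^{-\rho}$. All but at most one of them have both endpoints in $I_n$. By (16), the sum of their $p$th powers is at most

$$Mn^{-\rho p}+Mn^{-\rho(p-1)}n^{1-\theta/2-\rho}\le Mn^{1-\theta/2-\rho p}.$$

Condition (12) says exactly that the last exponent is negative. Summing over $m$ gives $\sum_j\|u^{n_j}-u^{n_{j-1}}\|^p\le M$. By Hölder's inequality,

$$\sum_{j=1}^N\|u^{n_j}-u^{n_{j-1}}\|^2\le MN^{1-2/p}=MN^s.$$

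Step 1 and Lemma 2.3 give the same estimate for $\{z^{n_j}\}$. Since $x^k=u^k+z^k$, we obtain (13).

Finally, $N$ jumps of size $\varepsilon$ involve at most $2N$ indices. Hence $N\varepsilon^2\le2MR^2N^s$, which is the stated bound. □

**Corollary 3.1** *Assume (A1)–(A3), and put*

$$f_S(x,y)=f(x,y)+\langle x-S(x),y-x\rangle.$$

*Apply (1) and (2) to the pair $(f_S,I)$ in place of $(f,S)$, with parameters as in Theorem 3.2 and $\lambda<1/(L+2)$. Then $\{x^k\}$ converges strongly to the viscosity point $x^*$ of $\mathrm{Fix}(S)\cap\mathrm{Sol}(f,C)$. It satisfies (13) and the jump bound of Theorem 3.2, with $L+2$ in place of $L$.*

*Proof* The operator $I-S$ is monotone and $2$-Lipschitz. Thus $f_S$ satisfies (A1), and it satisfies (A2) with constants $c_1+1$ and $c_2+1$. Clearly $\Omega\subset\mathrm{Sol}(f_S,C)$. Conversely, if $z\in\mathrm{Sol}(f_S,C)$, then

$$0\le f(z,x^*)+\langle z-S(z),x^*-z\rangle\le-\tfrac12\|z-S(z)\|^2.$$

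So $S(z)=z$ and $f(z,\cdot)=f_S(z,\cdot)\ge0$. Hence $\mathrm{Sol}(f_S,C)=\Omega$, and Theorems 3.1 and 3.2 apply. □

## 4 Applications and Optimality

Let $F:C\to\mathcal H$ be monotone and $L$-Lipschitz. The bifunction $f(x,y)=\langle F(x),y-x\rangle$ satisfies (A1) and (A2) with $c_1=c_2=L/2$, and (1) becomes

$$y^k=\mathrm{Proj}_C\big(x^k-\lambda_kF(x^k)\big),\qquad t^k=\mathrm{Proj}_C\big(x^k-\lambda_kF(y^k)\big).$$

Theorem 3.1 therefore adds estimate (6) to the result for variational inequalities in [6, Theorem 4.1].

For $f=0$, iteration (2) is the averaged viscosity iteration

$$x^{k+1}=\alpha_kg(x^k)+(1-\alpha_k-\mu\gamma_k)x^k+\mu\gamma_kS(x^k).$$

With the weights of Theorem 3.2, it has $O((R/\varepsilon)^p)$ jumps of size $\varepsilon$ for every nonexpansive $S$ that has a fixed point.

Theorem 3.1 also gives an explicit rate of metastability.

**Corollary 4.1** *In the setting of Theorem 3.1, let $h:\mathbb N\to\mathbb N$ and $\varepsilon>0$. Define $m_1=\Phi(0)$ and $m_{j+1}=\Phi(m_j+h(m_j))$. Then $\operatorname{osc}[m_j,m_j+h(m_j)]<\varepsilon$ for some $j\le1+M_\delta^{p/2}(R/\varepsilon)^p$.*

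*Proof* The intervals $[m_j,m_j+h(m_j)]$ are $\Phi$-separated, so the last assertion of Theorem 3.1 applies. □

The next example shows why Theorem 3.1 gives neither a rate of convergence nor an unrestricted jump bound.

**Example 4.1** Take $C=\mathcal H=\mathbb R$, $f=0$, $g\equiv1$, $\mu=\gamma_k=1/2$ and a constant stepsize. Let $S(x)=(1-4\tau)x$ with $0<\tau\le1/8$, and let $x^0=1$. Then $x^*=0$, $R=1/\nu$, and

$$x^{k+1}=\alpha_k+(1-\alpha_k-\tau)x^k\in[0,1].$$

For fixed $k$, we have $x^k\to1$ as $\tau\downarrow0$. Thus no rate of convergence is uniform in $S$.

Now construct $\{\alpha_k\}$ in stages $n=3,4,\dots$. Stage $n$ consists of $2n$ runs of length $2^{n+1}$, on which $\alpha_k$ is alternately $2^{-n}$ and $3\cdot2^{-n}$. Then (5) holds. For $\tau=2^{-n}$, the iterates at the ends of the runs of stage $n$ lie alternately within $e^{-4}<1/16$ of $1/2$ and of $3/4$. This gives at least $n$ jumps of size $1/8$. For this fixed parameter sequence, no jump bound is uniform in $S$.

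We finally show that the order $\varepsilon^{-p}$ cannot be improved by changing the algorithm. Take $C=\mathcal H$, $f=0$ and $x^0=0$. A *deterministic method* knows $g$ and evaluates $S$ at points $u^1,u^2,\dots$, each chosen from the earlier answers. It issues iterates $x^1,x^2,\dots$, each after finitely many evaluations. Its memory and its other computations are unrestricted. The iterations of Theorem 3.1 and Corollary 3.1 are methods of this kind.

**Theorem 4.1** *Let $\mathcal H$ be separable and infinite-dimensional, and let $\delta\in\,]0,1[$. There is a linear contraction $g$ with constant $\delta$ that has the following property.*

*Suppose that a deterministic method converges strongly to $x^*$ for every nonexpansive $S:\mathcal H\to\mathcal H$ with a fixed point. Then, for every $N\ge1$ and every function $\Phi:\mathbb N\to\mathbb N$, there are such a mapping $S$, with $1\le R\le\sqrt2/\nu$, and $N$ disjoint $\Phi$-separated intervals with*

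$$\|x^{n_j}-x^{m_j}\|\ge\tfrac12N^{-1/p},\qquad j=1,\dots,N.$$

*Consequently, the orders $N^s$ in (6) and (13), and $\varepsilon^{-p}$ in the corresponding counting bounds, are optimal.*

The proof has two steps. It uses a screw line of von Neumann and Schoenberg [25] and a resisting oracle in the sense of Nemirovsky and Yudin [26].

Let $\mathcal H_0$ be the complex space $L^2(]0,\infty[,\,\omega^{-1-2r}d\omega)$, regarded as a real Hilbert space with $\langle u,v\rangle=\operatorname{Re}\int\bar uv$. Identify $\mathcal H$ with $\mathcal H_0\times\mathbb R$. Put

$$\phi=\arcsin\delta,\qquad\zeta=e^{\mathrm i\phi}\cos\phi,\qquad g(u,\xi)=((1-\zeta)u,\,0).$$

Since $|1-\zeta|=\sin\phi=\delta$, the mapping $g$ is a contraction with constant $\delta$. Also $G(u,\xi)=(\zeta u,\xi)$.

**Step 1** There are $z_0=0,z_1,\dots,z_N\in\mathcal H_0$ such that, for $j<l$,

$$\|z_l-z_j\|=\Big(\frac{l-j}N\Big)^r,\qquad\langle\zeta z_j,z_l-z_j\rangle=0.$$

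*Proof of Step 1* For $\tau\ge0$, we use the classical integral

$$J(\tau):=\int_0^\infty(1-e^{\mathrm i\omega\tau})\,\omega^{-1-2r}d\omega=\frac{\Gamma(1-2r)}{2r}\,\tau^{2r}e^{-\mathrm i\pi r}.$$

Let $v_\tau(\omega)=e^{\mathrm i\omega\tau}-1$. For $0\le\tau<\tau'$, direct expansion gives

$$\|v_{\tau'}-v_\tau\|^2=2\operatorname{Re}J(\tau'-\tau),$$
$$\int_0^\infty\overline{v_\tau}\,(v_{\tau'}-v_\tau)\,\omega^{-1-2r}d\omega=J(\tau')-J(\tau)-J(\tau'-\tau).$$

The last expression is a real multiple of $e^{-\mathrm i\pi r}$. Its product with $\bar\zeta$ has real part zero, because $\phi+\pi r=\pi/2$. Thus the points $z_j=v_{j/N}/\|v_1\|$ have both properties. □

Put $K_j=\operatorname{conv}\{z_j,\dots,z_N\}$. By Step 1, the viscosity point of $K_j\times\{\xi\}$ is $(z_j,\xi)$ for every $\xi\in\mathbb R$.

**Step 2** There is a mapping $S$ with the properties stated in the theorem.

*Proof of Step 2* By adding unused evaluations, we may assume that the method makes infinitely many. We answer them while maintaining a nondecreasing *level* $j\in\{0,\dots,N\}$. Initially $j=0$, $\Lambda_0=[0,1]$ and $\varphi_0=0$.

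Given the query $u^m$, choose a nondegenerate closed interval $\Lambda_m\subset\Lambda_{m-1}$, at most half as long, that omits the last coordinate of $u^m$. With $j$ the current level, set

$$P_m=K_j\times\Lambda_m,\qquad\varphi_m=\max\{\varphi_{m-1},\ \epsilon_m\operatorname{dist}(\cdot,P_m)^2\},$$

and return the answer

$$w^m=\operatorname{prox}_{\varphi_m}(u^m):=\operatorname{argmin}_w\{\varphi_m(w)+\tfrac12\|w-u^m\|^2\}.$$

Here $\epsilon_m\in\,]0,1]$ is chosen so that

$$\epsilon_m\operatorname{dist}(w^l,P_m)^2\le\varphi_l(w^l),\quad\forall l<m.\tag{18}$$

This choice is possible because $\varphi_l(w^l)>0$. Indeed, the sets $P_l$ decrease, so $\varphi_l$ vanishes exactly on $P_l$ and $0\le\varphi_l\le\operatorname{dist}(\cdot,P_l)^2$. If $w^l\in P_l$, then $\varphi_l$ has derivative zero at $w^l$. This forces $u^l=w^l\in P_l$, contrary to the choice of $\Lambda_l$.

Consider any infinite run of this procedure. Let $j$ be its final level, and write $\bigcap_m\Lambda_m=\{\xi\}$. The function $\varphi=\sup_m\varphi_m$ is convex and lower semicontinuous. It is bounded above by the squared distance to $K_j\times\{\xi\}$ and vanishes exactly on that set. Hence $S=\operatorname{prox}_\varphi$ is nonexpansive and $\mathrm{Fix}(S)=K_j\times\{\xi\}$.

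We have $\varphi\ge\varphi_l$, with equality at $w^l$ by (18). Therefore $S(u^l)=w^l$ for every $l$. The run is thus the run of the method on $S$, and its iterates converge to $(z_j,\xi)$.

It remains to decide when to raise the level. Suppose that level $j$ has been reached. If it were kept forever, the first component of $x^k$ would lie within $N^{-r}/4$ of $z_j$ for all large $k$. If $j\ge1$, choose such an index $n_j>m_j$; for $j=0$, put $n_0=0$. If $j<N$, also choose such an index $m_{j+1}>\max\{n_j,\Phi(n_j)\}$, and raise the level after $x^{m_{j+1}}$ has been issued. This leaves the iterates already issued unchanged. Level $N$ is kept forever.

For the resulting mapping $S$,

$$\|x^{n_j}-x^{m_j}\|\ge\|z_j-z_{j-1}\|-\tfrac12N^{-r}=\tfrac12N^{-1/p}.$$

Finally, $x^*=(z_N,\xi)$ with $\|z_N\|=1$ and $\xi\in[0,1]$. Thus $1\le\|x^*\|\le\sqrt2$ and $\|G(x^*)\|\le\sqrt2$, which gives $1\le R\le\sqrt2/\nu$. □

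## 5 Conclusion

For monotone Lipschitz-type bifunctions and nonexpansive mappings with a common solution, Anh's iteration satisfies a dimension-free oscillation inequality on separated intervals. The resulting count of $\varepsilon$-oscillations has order $\varepsilon^{-\pi/\arccos\delta}$. This order is optimal among deterministic methods that always converge to the viscosity solution.

With regular parameters, the same order bounds all jumps when $S=I$, when $f=0$, or when $S$ is absorbed into the bifunction. We have not decided whether this unrestricted bound holds for the unmodified iteration with general $f$ and $S$, or for exponents $\theta$ outside (12). The proofs use monotonicity and do not cover pseudomonotone bifunctions.

## References

1. Fan, K.: A minimax inequality and applications. In: Shisha, O. (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
2. Blum, E., Oettli, W.: From optimization and variational inequalities to equilibrium problems. Math. Student **63**, 123–145 (1994)
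3. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
4. Takahashi, S., Takahashi, W.: Viscosity approximation methods for equilibrium problems and fixed point problems in Hilbert spaces. J. Math. Anal. Appl. **331**, 506–515 (2007)
5. Tran, D.Q., Dung, L.M., Nguyen, V.H.: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
6. Anh, P.N.: Strong convergence theorems for nonexpansive mappings and Ky Fan inequalities. J. Optim. Theory Appl. **154**, 303–320 (2012)
7. Moudafi, A.: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46–55 (2000)
8. Xu, H.K.: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279–291 (2004)
9. Maingé, P.E.: A hybrid extragradient-viscosity method for monotone operators and fixed point problems. SIAM J. Control Optim. **47**, 1499–1515 (2008)
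10. Vuong, P.T., Strodiot, J.J., Nguyen, V.H.: On extragradient-viscosity methods for solving equilibrium and fixed point problems in a Hilbert space. Optimization **64**, 429–451 (2015)
11. Dinh, B.V., Kim, D.S.: Extragradient algorithms for equilibrium problems and symmetric generalized hybrid mappings. arXiv:1508.03907 (2015)
12. Sulaver, E.: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
13. Sabach, S., Shtern, S.: A first order method for solving convex bilevel optimization problems. SIAM J. Optim. **27**, 640–660 (2017)
14. Boţ, R.I., Chenchene, E.: Extra-gradient method with flexible anchoring: strong convergence and fast residual decay. arXiv:2410.14369 (2024)
15. Barros, P., Guigues, V., Behling, R., Santos, L.-R.: New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026)
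16. Jones, R.L., Ostrovskii, I.V., Rosenblatt, J.M.: Square functions in ergodic theory. Ergodic Theory Dynam. Systems **16**, 267–305 (1996)
17. Avigad, J., Rute, J.: Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergodic Theory Dynam. Systems **35**, 1009–1027 (2015)
18. Kohlenbach, U.: On quantitative versions of theorems due to F.E. Browder and R. Wittmann. Adv. Math. **226**, 2764–2795 (2011)
19. Körnlein, D.: Quantitative strong convergence for the hybrid steepest descent method. arXiv preprint (2016)
20. Kohlenbach, U., Pinto, P.: Quantitative translations for viscosity approximation methods in hyperbolic spaces. J. Math. Anal. Appl. **507**, 125823 (2022)
21. Kohlenbach, U., Safarik, P.: Fluctuations, effective learnability and metastability in analysis. Ann. Pure Appl. Logic **165**, 266–304 (2014)
22. Ervin, V.J., Roop, J.P.: Variational formulation for the stationary fractional advection dispersion equation. Numer. Methods Partial Differential Equations **22**, 558–576 (2006)
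23. Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control **6**, 89–108 (1968)
24. Bruck, R.E.: A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. J. Math. Anal. Appl. **48**, 114–126 (1974)
25. von Neumann, J., Schoenberg, I.J.: Fourier integrals and metric geometry. Trans. Amer. Math. Soc. **50**, 226–251 (1941)
26. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
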